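# De-biased M-estimators under adversarial contamination: $k$ outliers spoil only about $k^2/n$ coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the coordinates of a regression vector when $p/n\le\gamma$ and an adversary, having seen the whole sample, rewrites $k$ of the $n$ observations. For a prescribed coordinate, intervals of length $n^{-1/2}$ are impossible once $k\gg\sqrt n$. We show that most coordinates tolerate far more. Under Gaussian design and corrupted responses, de-biased M-estimators with bounded score and strongly convex penalty remain approximately normal on all but $O(1+k^2\log(en/k)/n)$ coordinates, without knowledge of $k$. Every procedure fails on order $\min(p,k^2/n)$ coordinates. Thus, when $p\asymp n$, root-$n$ inference on almost all coordinates is possible exactly when $k=o(n)$. If covariates are corrupted too, an exhaustive search achieves the same count and a polynomial-time method achieves $O(k)$. Low-degree polynomial estimators are biased on order $k$ coordinates. The proofs rest on a new stability inequality for convex M-estimators, which needs no smoothness of the penalty.

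## 1 Introduction

### 1.1 Robust inference with adaptive outliers

Huber [1] showed that M-estimators of location remain asymptotically normal when a fraction of the errors follows an unknown law. In the linear model $y=X\beta+\varepsilon$ with $p$ comparable to $n$, the corresponding limit laws were found in [2, 3]. De-biasing of penalized least squares in this regime was developed in [4, 5]. Bellec, Shen and Zhang [6] treated a robust loss $\rho$ together with a strongly convex penalty $g$:
$$
\hat\beta=\operatorname*{argmin}_{b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b).\tag{1.1}
$$
Let the rows $x_i$ be $N(0,\Sigma)$, and put $\Omega=\Sigma^{-1}$, $\psi=\rho'$ and $\hat\psi=\psi(y-X\hat\beta)$. With $\hat v=\operatorname{tr}(\partial\hat\psi/\partial y)$, they proved that
$$
\xi_j=\frac{(\Sigma^{-1}X^\top\hat\psi)_j+\hat v\,(\hat\beta_j-\beta_j)}{\Omega_{jj}^{1/2}\,\|\hat\psi\|}\tag{1.2}
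$$
is close to $N(0,1)$ for all but a bounded number of indices $j$. Their theorem needs no moments of the noise. It does need the noise to be independent of $X$, so the outliers must be placed without looking at the covariates.

A second body of work lets the outliers depend on the data. Estimation rates for penalized Huber regression under such contamination were obtained in [7, 8]. Optimal rates and computational barriers for covariate-dependent contamination are studied in [9].

For inference there is a basic obstruction. By changing $k$ observations, an adversary can imitate a shift of order $k/n$ in a coefficient. Hence no interval of length $n^{-1/2}$ for that coefficient survives $k\gg\sqrt n$ changes. Confidence sets that protect the whole parameter must grow with the contamination; see [10] for the case of an unknown contamination level. The sensitivity of a single test statistic to a few well-chosen observations is also documented empirically [11].

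This obstruction concerns one coefficient at a time. The conclusion of [6] already allows exceptional coordinates, and it suggests another question: *how many of the $p$ intervals can one attack invalidate?* We show that the answer is $k^2/n$, up to a logarithm. To our knowledge, no earlier result gives root-$n$ intervals in the proportional regime under this kind of contamination.

A deterministic perturbation bound shows that $k$ responses move the rescaled fit by at most order $\sqrt k$. That would allow $k$ spoiled coordinates. The improvement comes from the fact that the adversary can steer only a small part of this displacement. For a linear statistic this follows from a union bound. When $p\asymp n$, however, the classical linear expansion of (1.1) fails, and the fit need not even be differentiable in the data.

### 1.2 Contributions

1. **Normality under adaptive corruption** (Theorem 2.1). The squared distances of the $p$ pivots from $N(0,1)$ sum to $O(1+k^2\log(en/k)/n)$. For smooth losses and penalties this holds for the intervals of [6] without modification. For general ones, including the Huber loss with the Elastic-Net, it holds for a randomized version that needs one fit and no Jacobian.

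2. **Optimality** (Theorem 2.3). Every family of root-$n$ intervals can be made to fail on order $\min(p,k^2/n)$ coordinates. Up to a logarithm, the number of outliers that a typical coordinate tolerates is therefore $\sqrt{np}$, which grows with the dimension.

3. **A stability inequality** (Theorem 2.5). Uniformly over all attacks, a fixed Lipschitz functional of the rescaled estimator moves by $O(k\sqrt{\log(en/k)/n})$ rather than $\sqrt k$.

4. **Corrupted covariates** (Theorem 2.6 and Proposition 2.7). The count $k^2/n$ remains attainable up to the same logarithm, and $O(k)$ is attainable in polynomial time. A lower bound for polynomial estimators suggests that this gap is computational.

## 2 Model and main results

### 2.1 Model and assumptions

The uncorrupted data are $X$ and $y=X\beta+\varepsilon$. Until Section 2.6, an *adversary* is any possibly randomized rule that replaces at most $k\ge1$ entries of $y$. It may use $X,\beta,\varepsilon$ and any randomness of the statistician.

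**Assumption 1.** The loss $\rho$ is convex, $\psi=\rho'$ is $L$-Lipschitz, $\psi(0)=0$ and $|\psi|\le1$.

**Assumption 2.** The penalty $g:\mathbb R^p\to\mathbb R$ is $\tau$-strongly convex. Its minimizer $b_\star$ satisfies $r_\star:=\|\Sigma^{1/2}(b_\star-\beta)\|\le R$.

**Assumption 3.** The rows of $X$ are iid $N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[\kappa,1/\kappa]$. Moreover $p\le\gamma n$.

**Assumption 4.** The noise $\varepsilon\in\mathbb R^n$ is deterministic, and $n^{-1}\sum_i\mathbb E\,\psi(\varepsilon_i+r_\star Z)^2\ge\nu>0$ for $Z\sim N(0,1)$.

Because $\psi$ is bounded, the bound on $r_\star$ is equivalent, up to constants, to the risk bound assumed in [6]. Assumption 4 excludes nearly perfect fits. If $\psi$ is fixed and vanishes only at zero, it holds whenever $r_\star$, or a fixed fraction of the $|\varepsilon_i|$, is bounded away from zero. The noise may thus contain any number of oblivious outliers in addition to the $k$ adaptive ones.

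Random noise independent of $X$ is handled by conditioning. This adds $Cp\,\mathbb P(\text{Assumption 4 fails})^2$ to the right-hand side of (2.1) below.

We use two versions of the statistic (1.2). Both are computed from the corrupted responses.

- **Smooth version.** Assume also that $\psi'$ is $L$-Lipschitz and that $\nabla^2g(b)=Q+\operatorname{diag}(q_j(\sqrt n\,b_j))$. Here $Q\succeq\tau I$ is fixed and each $q_j:\mathbb R\to[0,L]$ is $L$-Lipschitz. Take $\hat v=\operatorname{tr}(\partial\hat\psi/\partial y)$ as in [6], and set $K=1$.

- **Randomized version.** No further assumption is made. Fix $0<t\le\min\{1,\sqrt\nu/(4L)\}$ and draw $z\sim N(0,I_n)$ independently of $X$. Add $tz$ to the observed responses before computing $\hat\beta$ and $\hat\psi$. Take $\hat v=z^\top\hat\psi/t$, and set $K=1/t$.

The second choice is related to Monte Carlo estimates of a divergence [12, 13]. We use it because the exact trace is a discontinuous function of the data in nonsmooth problems.

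### 2.2 Notation

Constants $c,C>0$ depend only on $(L,\tau,R,\kappa,\gamma,\nu)$ and may change between occurrences. We fix $C_0=2+\sqrt\gamma$ and
$$
\Delta=\frac{k^2}{n}\log\frac{en}{k}.
$$
The Euclidean norm is $\|\cdot\|$. We write $\|a\|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $a$ in absolute value, or of all entries if there are fewer than $k$. We set $\xi_j=0$ if $\hat\psi=0$. The distance to normality is
$$
d(\xi)=\sup\big\{|\mathbb E\varphi(\xi)-\mathbb E\varphi(Z)|:\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\big\}.
$$

Let $G=X\Sigma^{-1/2}$. When (1.1) is fitted to a response vector $y'$, write
$$
h=\Sigma^{1/2}(\hat\beta-\beta),\qquad r=y'-X\hat\beta,\qquad \hat\psi=\psi(r),\qquad s=G^\top\hat\psi .
$$
We call $\omega(y')=(\sqrt n\,h,\ s/\sqrt n,\ r)$ the *state* of the fit. A superscript $\circ$ marks quantities computed from the uncorrupted data with the same $z$. The matrix $V$ is the Jacobian of $\hat\psi$ with respect to the response.

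### 2.3 Main result

**Theorem 2.1.** *Let Assumptions 1–4 hold. In either version, for every $1\le k\le n$ and every adversary,*
$$
\sum_{j=1}^p d(\xi_j)^2\le CK^2\Big(1+\frac{k^2}{n}\log\frac{en}{k}\Big).\tag{2.1}
$$

The proof is in Appendix A. Let $\mathrm{CI}_j$ be the set of values of $\beta_j$ for which $|\xi_j|$ is at most the upper $\alpha/2$ normal quantile $z_{\alpha/2}$. For $\hat v\ne0$ and $\hat\psi\ne0$ this is
$$
\hat\beta_j+\frac{(\Sigma^{-1}X^\top\hat\psi)_j}{\hat v}\ \pm\ z_{\alpha/2}\,\Omega_{jj}^{1/2}\frac{\|\hat\psi\|}{|\hat v|}.
$$

**Corollary 2.2.** *For every $\eta\in(0,1)$, all but $CK^2\eta^{-4}(1+\Delta)$ indices $j$ satisfy $|\mathbb P(\beta_j\in\mathrm{CI}_j)-(1-\alpha)|\le\eta$ for every $\alpha\in(0,1)$.*

*Proof.* Approximating the indicator of a half-line by a ramp bounds the Kolmogorov distance by $2\sqrt{d(\xi_j)}$. Apply (2.1). ∎

For $k\le\sqrt{n/\log n}$ the number of exceptions stays bounded, as it does without an adversary. For $p\asymp n$ and any $k=o(n)$, their fraction tends to zero. The next result shows that the count is optimal up to the logarithm, even if $k$ and the noise law are known.

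**Theorem 2.3.** *Let $\Sigma=I$ and let the noise be iid $N(0,1)$. Consider any intervals $\mathrm{CI}_1,\dots,\mathrm{CI}_p$. Suppose that, on uncorrupted data with $\beta=0$, at least $p/2$ indices satisfy*
$$
\mathbb P\big(0\in\mathrm{CI}_j,\ \operatorname{length}(\mathrm{CI}_j)\le a/\sqrt n\big)\ge1-\alpha .
$$
*Then there are $\beta$ with $\|\beta\|\le1$ and an adversary for which at least $\lfloor\min\{p/2,\ k^2/(4a^2n)\}\rfloor$ indices satisfy $\mathbb P(\beta_j\in\mathrm{CI}_j)\le\alpha+e^{-k/6}$.*

### 2.4 Length of the intervals

Validity is not obtained by widening the intervals in response to the attack.

**Proposition 2.4.** *Under the assumptions of Theorem 2.1, uniformly over adversaries,*
$$
\frac{\big|\|\hat\psi\|^2-\|\hat\psi^\circ\|^2\big|+|\hat v-\operatorname{tr}V^\circ|}{n}=O_P\Big(K\sqrt{\frac{1+\Delta}{n}}\Big).
$$
*In the randomized version, suppose also that $\psi$ and $t$ are fixed, that $k=o(n)$, and that $|\varepsilon_i|\le R$ for at least half of the indices. Then $\mathbb P(\hat v\ge c'n)\to1$ for some $c'>0$, so the intervals have length $O_P(n^{-1/2})$.*

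Suppose that $K$ is fixed, $k=o(n)$ and $\operatorname{tr}V^\circ\asymp n$. The intervals then have, to first order, the length of those of [6] computed without the adversary. In the randomized version this comparison is at noise $\varepsilon+tz$, where $t$ may be as small as desired.

### 2.5 Stability of the fit

For a function $F$ of the state, let $\operatorname{osc}_k(F)$ be the supremum of the Euclidean change in $F$ when at most $k$ entries of $r$ are replaced and the other arguments are held fixed. It is zero if $F$ does not depend on $r$.

**Theorem 2.5.** *Let Assumptions 1–4 hold, and let $F:\mathbb R^{2p+n}\to\mathbb R^N$ be deterministic and 1-Lipschitz, with $N\le2p+2$. If $k\le cn$ and $0\le x\le cn$, then with probability at least $1-Ce^{-x}$,*
$$
\sup_{y':\ \|y'-y\|_0\le k}\big\|F(\omega(y'))-F(\omega(y))\big\|_{(k)}\le C\sqrt{\Delta+kx/n}+4\operatorname{osc}_k(F).\tag{2.2}
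$$

This is a statement about the realized sample, and it covers all attacks at once. For example, take $F=\sqrt n\,\hat\beta$, rescaled by a constant, and let $k=o(n)$. For fixed $\eta>0$, no attack moves more than $O_P(\Delta/\eta^2)$ coefficients by more than $\eta/\sqrt n$.

### 2.6 Corrupted covariates

Now let the adversary replace $k$ whole pairs $(x_i,y_i)$. We use the randomized version. For $I\subset[n]$, fit (1.1) with the sum restricted to $I$, and put
$$
Y(I)=\Big(\sqrt n\,\hat\beta,\ \frac{\Sigma^{-1}X_I^\top\hat\psi}{\sqrt n},\ \frac{\|\hat\psi\|^2}{\sqrt n},\ \frac{z_I^\top\hat\psi}{\sqrt n}\Big)\in\mathbb R^{2p+2}.
$$
We compute (1.2) on a subset chosen by one of two rules.

- **Search.** Among sets $I$ of size $n-k$, minimize $\max\{\|Y(I)-Y(I')\|_{(k)}:\ I'\subset I,\ |I\setminus I'|\le k\}$.
- **Filter.** Maximize $\sum_ia_i$ over $a\in[0,1]^n$ subject to $\sum_ia_ix_ix_i^\top\preceq C_0^2n\Sigma$, using the observed rows. Keep the rows with $a_i\ge1/2$.

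The search follows the minimum distance and resilience principles [14, 15]. The filter is a standard spectral device [16]. It is a semidefinite program and does not use $k$.

**Theorem 2.6.** *Let Assumptions 1–4 hold and $k\le n/2$. For every adversary that replaces at most $k$ rows,*
$$
\sum_j\Big(d(\xi_j)-CK\sqrt{\Delta/k}\Big)_+^2\le CK^2(1+\Delta)\qquad\text{(search)},
$$
$$
\sum_jd(\xi_j)^2\le CK^2k\qquad\text{(filter)}.
$$

Since $\Delta/k\to0$ when $k=o(n)$, the search again leaves $O(1+\Delta)$ exceptions at any fixed accuracy. The filter may leave order $k$. The next result gives evidence that this difference is computational. It concerns polynomial estimators in the sense of [17, 18], and is not a lower bound for all efficient algorithms.

Let $P_\beta$ be the law of one observation when $\Sigma=I$ and the noise is $N(0,1-\|\beta\|^2)$.

**Proposition 2.7.** *Let $n/\gamma\le p\le\gamma n$, $k\le n$ and $a\ge1$. There is $c_2=c_2(a,\gamma)>0$ with the following property. Let $\hat b_1,\dots,\hat b_p$ be polynomials in $X$ of degree at most $D$, where $1\le D\le c_2k^2/n$, whose coefficients are arbitrary functions of $y$. Suppose $\mathbb E\hat b_j^2\le a^2/n$ for all $j$ under $P_0^{\otimes n}$.*

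*Then there are $\beta$ with $m=\lfloor c_2k\rfloor$ nonzero entries and a law $P'$ with $\mathrm{TV}(P',P_\beta)\le k/(2n)$ such that, under $P'^{\otimes n}$,*
$$
\frac1m\sum_{j:\beta_j\ne0}|\mathbb E\hat b_j-\beta_j|\ge\frac1{2\sqrt n}.
$$

By maximal coupling, an adversary with budget $k$ can produce a sample from $P'$, except on an event of probability at most $e^{-k/6}$.

### 2.7 Example

Take the Huber score $\psi(u)=\max(-1,\min(u,1))$ and the penalty $g(b)=\lambda\|b\|_1+\tau\|b\|^2/2$. Assumption 2 then says that $\|\Sigma^{1/2}\beta\|\le R$. After one fit to the responses perturbed by $tz$, the 95% intervals are
$$
\hat\beta_j+\frac{t\,(\Sigma^{-1}X^\top\hat\psi)_j}{z^\top\hat\psi}\ \pm\ 1.96\,\frac{t\,\Omega_{jj}^{1/2}\|\hat\psi\|}{|z^\top\hat\psi|}.
$$
If $p\asymp n$ and $n^{3/4}$ responses are rewritten, only $O(\sqrt n\log n)$ of these intervals miss their nominal coverage by a fixed amount. We do not prove this for the unrandomized trace in this nonsmooth example. For $\rho(u)=\sqrt{1+u^2}$ with a ridge penalty, the smooth version applies and no randomization is needed.

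## Appendix A. Proof of the main result

We use Gaussian concentration, the Gaussian Poincaré inequality, Dudley's bound, and the Hoeffding and Bernstein inequalities [19]. We also use Kirszbraun's extension theorem, Rademacher's theorem and the area formula [20].

### A.1 Supporting propositions

Put $f(h)=n\,g(\beta+\Sigma^{-1/2}h)$. This function is $n\mu$-strongly convex with $\mu=\tau\kappa$, and its minimizer $h_\star$ has norm $r_\star$. For a matrix $A$ with at most $n$ rows, a noise vector $e$ and a *tilt* $q\in\mathbb R^p$, let $h$ minimize
$$
\sum_i\rho\big(e_i-(Ah)_i\big)+f(h)-q^\top h .
$$
Set $r=e-Ah$, $\hat\psi=\psi(r)$, $s=A^\top\hat\psi+q$ and $\omega(A,e,q)=(\sqrt nh,s/\sqrt n,r)$. The minimizer is characterized by $s\in\partial f(h)$.

**Lemma A.1.** *Suppose $\|A\|_{op}\le2C_0\sqrt n$.*

1. *$\|\omega(A,e,q)-\omega(A,e',q')\|\le C(\|e-e'\|+\|q-q'\|/\sqrt n)$.*
2. *For any matrix $E$, $\omega(A+E,e,q)=\omega(A,\ e-Eh,\ q+E^\top\hat\psi)$, where $h$ and $\hat\psi$ belong to the problem on the left.*
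3. *$\|h\|\le C(1+\|q\|/n)$. If $q=0$, then $\|\hat\psi\|\ge c\|\psi(e-Ah_\star)\|$.*

*Proof.* Part 1 is the usual monotonicity argument, as in [6, 13]. Write $\delta$ for differences between the two problems. Strong convexity gives $n\mu\|\delta h\|^2\le\delta s^\top\delta h$. Also $A\,\delta h=\delta e-\delta r$ and $\delta\hat\psi^\top\delta r\ge\|\delta\hat\psi\|^2/L$. Hence
$$
n\mu\|\delta h\|^2+\|\delta\hat\psi\|^2/L\le\delta\hat\psi^\top\delta e+\delta q^\top\delta h.\tag{A.1}
$$
By Cauchy–Schwarz, the left side is at most $L\|\delta e\|^2+\|\delta q\|^2/(n\mu)$. The bounds on $\delta r$ and $\delta s$ follow from the bound on $\|A\|_{op}$.

In part 2, the vector $h$ produces the same $r$ and $s$ in both problems, so it solves both.

For part 3, use $n\mu\|h-h_\star\|\le\|s\|\le\|A\|_{op}\|\hat\psi\|+\|q\|$ and $\|\hat\psi\|\le\sqrt n$. When $q=0$ this also gives
$$
\|\psi(e-Ah_\star)\|\le\|\hat\psi\|+L\|A\|_{op}\|h-h_\star\|\le C\|\hat\psi\|.\qquad∎
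$$

Corruption acts as a tilt. If $y'$ agrees with $y$ outside a set $S$, the optimality condition shows that the fit to $y'$ satisfies
$$
(\sqrt nh,\ s/\sqrt n,\ r_{S^c})=\omega(G_{S^c},\,\varepsilon_{S^c},\,G_S^\top u),\qquad u=\hat\psi_S\in[-1,1]^S.\tag{A.2}
$$
This includes the case $y'=y$.

In the smooth version put $z=0$. In the randomized version, if $\|z\|\le2\sqrt n$, then $\varepsilon+tz$ satisfies Assumption 4 with $\nu/4$, by Minkowski's inequality. Lemma A.1(3) and Hoeffding's inequality now give $c_1>0$ such that
$$
\mathcal E=\{\|G\|_{op}<C_0\sqrt n,\ \|z\|<2\sqrt n,\ \|\hat\psi^\circ\|>2c_1\sqrt n\}
$$
has probability at least $1-Ce^{-cn}$. On $\mathcal E$, (A.2) and Lemma A.1(1) give, for every attack,
$$
\sqrt n\|h-h^\circ\|+\|s-s^\circ\|/\sqrt n+\|\hat\psi-\hat\psi^\circ\|\le C\sqrt k.\tag{A.3}
$$

The next two statements are proved in Appendix C.

**Proposition A.2.** *We have $\sum_jd(\xi_j^\circ)^2\le CK^2$ and $\mathbb E[1_{\mathcal E}(\hat v^\circ-\operatorname{tr}V^\circ)^2]\le CK^2n$.*

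**Lemma A.3.** *There is a function $\mathsf v$ of the state, depending on $z$ but not on $G$, with the following properties. For $\|z\|\le2\sqrt n$ it is bounded by $CKn$ and is $CK\sqrt n$-Lipschitz. Moreover,*
$$
\mathbb E\operatorname{osc}_k(\mathsf v)\le CK\sqrt{n\Delta},\qquad \mathbb E\Big[1_{\mathcal E}\sup_{y'}|\hat v(y')-\mathsf v(\omega(y'))|\Big]\le C\sqrt n .
$$

### A.2 Proof of Theorem 2.1

We may assume $k\le cn$, since otherwise (2.1) follows from $d\le2$. Let $U$ be the matrix whose rows are the unit vectors $u_j=\Omega_{jj}^{-1/2}\Sigma^{-1/2}\mathbf e_j$. Then $\|U\|_{op}\le1/\kappa$ and $\xi=U(s+\hat vh)/\|\hat\psi\|$.

Let $\Pi$ be the projection onto a centered ball of radius $C\sqrt n$, with $C$ large. For a state $\omega=(\omega_1,\omega_2,r)$ define
$$
\Gamma(\omega)=U\,\frac{\Pi\omega_2+n^{-1}\mathsf v(\omega)\,\Pi\omega_1}{\max\{\|\psi(r)\|/\sqrt n,\ c_1\}} .
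$$
For $\|z\|\le2\sqrt n$, the numerator is $CK$-Lipschitz and bounded by $CK\sqrt n$. The denominator is $C/\sqrt n$-Lipschitz, and replacing $k$ residuals changes it by at most $Ck/n$. Therefore $\Gamma$ is $CK$-Lipschitz and
$$
\operatorname{osc}_k(\Gamma)\le C\big(Kk+\operatorname{osc}_k(\mathsf v)\big)/\sqrt n .
$$
By (A.3) and Lemma A.1(3), the truncations in $\Gamma$ are inactive on $\mathcal E$. On this event, both the corrupted and the uncorrupted fit satisfy
$$
\|\xi-\Gamma(\omega)\|\le C|\hat v-\mathsf v(\omega)|/\sqrt n.\tag{A.4}
$$

Take 1-Lipschitz functions $\varphi_j$ bounded by one and a unit vector $a\in\mathbb R^p$. The function $\Phi(\xi)=\sum_ja_j\varphi_j(\xi_j)$ is 1-Lipschitz and bounded by $\sqrt p$. Conditionally on $z$, apply Theorem 2.5 to $\Phi\circ\Gamma/(CK)$ and integrate the tail over $0\le x\le cn$. Together with (A.4) and Lemma A.3, this gives
$$
\mathbb E|\Phi(\xi)-\Phi(\xi^\circ)|\le CK\sqrt\Delta+C+C\sqrt p\,e^{-cn}.
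$$
Taking the supremum over $a$ and the $\varphi_j$ yields
$$
\Big(\sum_jd(\xi_j)^2\Big)^{1/2}\le\Big(\sum_jd(\xi_j^\circ)^2\Big)^{1/2}+CK(1+\sqrt\Delta).
$$
Proposition A.2 completes the proof. ∎

### A.3 Proof of Proposition 2.4

For $k\le cn$, apply Theorem 2.5 to constant multiples of $\|\psi(r)\|^2/\sqrt n$ and $\mathsf v/(K\sqrt n)$. Lemma A.3 and Proposition A.2 then give the first claim. For $k>cn$ it is immediate, since all terms of the numerator are $O_P(Kn)$.

For the second claim it now suffices to bound $\hat v^\circ$ from below. Let $(h_1,r_1,\psi_1)$ be the fit to $y$ without randomization, which is independent of $z$. On $\mathcal E$, the identity $r^\circ=r_1+tz-G(h^\circ-h_1)$ and (A.1) give
$$
\|\psi(r_1+tz)-\psi(r_1)\|^2\le C\big(\|\hat\psi^\circ-\psi_1\|^2+n\|h^\circ-h_1\|^2\big)\le Ct\,z^\top(\hat\psi^\circ-\psi_1).
$$
Since $\|r_1-\varepsilon\|\le C\sqrt n$, at least $n/4$ entries of $r_1$ lie in a fixed compact interval. The function $\psi$ is continuous and nonconstant, so $\mathbb E(\psi(u+tZ)-\psi(u))^2$ is bounded below for $u$ in that interval. By Hoeffding's inequality, the left side is at least a constant times $n$ with probability tending to one. Finally, $z^\top\psi_1=O_P(\sqrt n)$. ∎

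## Appendix B. Stability under a Gaussian tilt

For fixed $S$ and $u$, the tilt in (A.2) is Gaussian and independent of $G_{S^c}$. Concentration in the tilt controls fluctuations around a conditional mean. It does not show that this mean is close to the untilted value, and there is no Taylor expansion to do so.

We instead move half of the tilt into the design. The two fits then become, approximately, fits with opposite tilts, and the conditional means cancel by symmetry. The price is a change of measure of size $e^{Ck}$, computed by a finite-dimensional form of Ramer's formula [21].

**Proposition B.1.** *Let $|S|=k\le cn$ and $e=\varepsilon_{S^c}$. Let $A\in\mathbb R^{(n-k)\times p}$ and $w\in\mathbb R^p$ be independent and standard Gaussian. If $F$ is real-valued and 1-Lipschitz, $0\le\lambda\le\sqrt k$ and $k\le x\le cn$, then*
$$
\mathbb P\Big(|F(\omega(A,e,\lambda w))-F(\omega(A,e,0))|>C\sqrt{kx/n}\Big)\le Ce^{-x}.
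$$

*Proof.* Write $D(A,w)$ for the difference, and put $\theta=\lambda/2$.

*Step 1: a rank-one transformation of the design.* For a matrix $B$, let $h_B$ and $\psi_B$ be the solution and score of the problem $(B,e,0)$. Define
$$
\mathcal G=\{B:\ \|B\|_{op}\le2C_0\sqrt n,\ \|\psi_B\|\ge c\sqrt n\}.
$$
Removing $k$ terms reduces the sum in Assumption 4 by at most $k$. Hence Lemma A.1(3) and Hoeffding's inequality show that $\mathcal G$ has Gaussian measure at least $1-Ce^{-cn}$.

By Lemma A.1, the map $B\mapsto\psi_B$ is $C$-Lipschitz on $\mathcal G$. The identity
$$
\Big\|\frac a{\|a\|^2}-\frac b{\|b\|^2}\Big\|=\frac{\|a-b\|}{\|a\|\,\|b\|}
$$
shows that $\phi(B)=\psi_B/\|\psi_B\|^2$ is $C/n$-Lipschitz there. By Kirszbraun's theorem and a projection onto a ball, extend $\phi$ to all matrices so that
$$
\|\phi\|\le C/\sqrt n,\qquad \operatorname{Lip}(\phi)\le C/n\tag{B.1}
$$
with respect to the Frobenius norm. Define $\Theta_w(B)=B-\theta\,\phi(B)w^\top$.

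*Step 2: the two fits have nearly opposite tilts.* Suppose that $B\in\mathcal G$, that $\|w\|\le C_0\sqrt n$, and that $A'=\Theta_w(B)$ has $\|A'\|_{op}\le C_0\sqrt n$. For $\sigma\in\{0,2\theta\}$, let $h,\hat\psi$ belong to the problem $(A',e,\sigma w)$. Then $\|h\|\le C$, and Lemma A.1(2) gives
$$
\omega(A',e,\sigma w)=\omega\big(B,\ e+\theta(w^\top h)\phi,\ (\sigma-\theta\,\phi^\top\hat\psi)w\big),\qquad\phi=\phi(B).\tag{B.2}
$$
Compare the right side with $\omega(B,e,0)$. By Lemma A.1(1) and (B.1),
$$
\sqrt n\|h-h_B\|+\|\hat\psi-\psi_B\|\le C\sqrt k .
$$
Since $\phi^\top\psi_B=1$, it follows that
$$
|\phi^\top\hat\psi-1|\le C\sqrt{k/n},\qquad |w^\top h|\le|w^\top h_B|+C\sqrt k .
$$
Insert these bounds into (B.2) and apply Lemma A.1(1) again:
$$
\|\omega(A',e,\sigma w)-\omega(B,e,(\sigma-\theta)w)\|\le C\sqrt{k/n}\,\big(|w^\top h_B|+\sqrt k\big).
$$
Consequently
$$
|D(A',w)|\le\big|F(\omega(B,e,\theta w))-F(\omega(B,e,-\theta w))\big|+C\sqrt{k/n}\,\big(|w^\top h_B|+\sqrt k\big).
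$$

Now let $B$ be standard Gaussian and independent of $w$. Given $B\in\mathcal G$, the difference on the right is an odd function of $w$, so it has mean zero. It is also $C\sqrt{k/n}$-Lipschitz in $w$. The variable $w^\top h_B$ is centered Gaussian with bounded variance. For $x'\ge k$ define
$$
\mathcal A=\Big\{(A,w):\ |D(A,w)|>C\sqrt{kx'/n},\ \|A\|_{op}\le C_0\sqrt n,\ \|w\|\le C_0\sqrt n\Big\}.
$$
With $C$ large enough, Gaussian concentration gives
$$
\mathbb P\big((\Theta_w(B),w)\in\mathcal A\big)\le4e^{-x'}+Ce^{-cn}.\tag{B.3}
$$

*Step 3: the change of measure.* Fix $w$ with $\|w\|\le C_0\sqrt n$, and write $\Theta_w=\mathrm{id}+H$. By (B.1), $H$ is $C\sqrt{k/n}$-Lipschitz. It is therefore a contraction, and $\Theta_w$ is a bijection. The area formula gives
$$
\mathbb P\big((A,w)\in\mathcal A\mid w\big)=\mathbb E_B\Big[1_{\mathcal A}(\Theta_w(B),w)\,|\det(I+\nabla H)|\,e^{-\langle B,H\rangle-\|H\|_F^2/2}\Big].
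$$
Every square matrix $M$ satisfies $|\det(I+M)|\le\exp(\operatorname{tr}M+\|M\|_F^2/2)$. To see this, apply $\log u\le u-1$ to the eigenvalues of $(I+M)^\top(I+M)$.

The range of $\nabla H$ consists of matrices of the form $aw^\top$. Its rank is thus at most $n$, and $\|\nabla H\|_F^2\le Ck$. Moreover,
$$
\operatorname{tr}\nabla H-\langle B,H\rangle=\theta\,w^\top\zeta(B),\qquad \zeta_j(B)=(B^\top\phi)_j-\sum_i\frac{\partial\phi_i}{\partial B_{ij}} .
$$
When $(\Theta_w(B),w)\in\mathcal A$, we have $\|B\|_{op}\le C_0\sqrt n+C\sqrt k\le2C_0\sqrt n$. For all $B$ with this operator norm bound, $\|B^\top\phi\|\le C$. For a unit vector $q$, the sum $\sum_{i,j}q_j\,\partial\phi_i/\partial B_{ij}$ consists of at most $n$ directional derivatives, each bounded by $C/n$. Thus $\|\zeta(B)\|\le C$.

The vector $\zeta(B)$ does not depend on $w$, so $\mathbb E_we^{2\theta w^\top\zeta(B)}\le e^{Ck}$ for these $B$. Integrating over $w$ and applying Cauchy–Schwarz and (B.3), we obtain
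$$
\mathbb P\big((A,w)\in\mathcal A\big)\le e^{C_1k}\big(4e^{-x'}+Ce^{-cn}\big)^{1/2}
$$
for a constant $C_1$. Take $x'=2(C_1+1)x$. The right side is at most $Ce^{-x}$ when $k\le x\le cn$ and $c$ is small enough. The two norm conditions in $\mathcal A$ fail with probability at most $2e^{-n/2}$. ∎

**Proof of Theorem 2.5.** First let $N=1$. For $|S|=k$, let $F_S$ be $F$ with the entries $r_S$ set to zero, and put
$$
\Psi_S(u)=F_S\big(\omega(G_{S^c},\varepsilon_{S^c},G_S^\top u)\big),\qquad u\in[-1,1]^S .
$$
For fixed $(S,u)$, the tilt has the law of $\|u\|w$ and is independent of $G_{S^c}$. Proposition B.1 therefore applies to $\Psi_S(u)-\Psi_S(0)$.

Take a grid of mesh $\sqrt{k/n}$ in each cube. There are at most $\exp(3k\log(en/k))$ pairs consisting of a set $S$ and a grid point. Every $u$ is within $k/\sqrt n$ of a grid point, and $\Psi_S$ is $C$-Lipschitz when $\|G\|_{op}\le C_0\sqrt n$. Apply Proposition B.1 with $x+3k\log(en/k)$ in place of $x$. A union bound gives, with probability at least $1-Ce^{-x}$,
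$$
\max_S\sup_u|\Psi_S(u)-\Psi_S(0)|\le C\sqrt{\Delta+kx/n}.
$$
Given $y'$, choose $S$ to contain the changed indices. By (A.2), each of $F(\omega(y'))$ and $F(\omega(y))$ is within $\operatorname{osc}_k(F)$ of a value of $\Psi_S$. This proves (2.2) for $N=1$, with $2\operatorname{osc}_k(F)$ as the last term.

For general $N$, take $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\min(k,N)$. Their union $\mathcal N$ has at most $\exp(Ck\log(en/k))$ points, and $\|b\|_{(k)}\le2\max_{a\in\mathcal N}a^\top b$ for every $b$. Apply the scalar case to each $a^\top F$ and take another union bound. ∎

## Appendix C. Proofs of the supporting propositions

**Proof of Proposition A.2.** The argument is adapted from [4, 6]. We use the second-order Stein inequality [22]: if $\zeta\sim N(0,I_n)$ and $\chi:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$
\mathbb E(\zeta^\top\chi-\operatorname{div}\chi)^2\le\mathbb E\|\chi\|^2+\mathbb E\|\nabla\chi\|_F^2.\tag{C.1}
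$$
We drop the superscript $\circ$. By Lemma A.1, $\hat\psi/\|\hat\psi\|$ is a $C/\sqrt n$-Lipschitz function of $(G,z)$ on the open set $\mathcal E$. Extend it to a map $\chi$ with the same Lipschitz bound and $\|\chi\|\le1$. The Jacobian of $\chi$ has rank at most $n$, so its Frobenius norm is at most $C$.

Let $J_j$ be the Jacobian of $\chi$ with respect to $\zeta_j=Gu_j$, holding $G(I-u_ju_j^\top)$ and $z$ fixed. Since $\|U\|_{op}\le C$, we have $\sum_j\|J_j\|_F^2\le C$. Put $T_j=\zeta_j^\top\chi-\operatorname{tr}J_j$, and let $\bar\chi_j$ be the mean of $\chi$ over $\zeta_j$. The Poincaré inequality and (C.1), applied to $\chi-\bar\chi_j$, give
$$
\mathbb E\|\chi-\bar\chi_j\|^2\le\mathbb E\|J_j\|_F^2,\qquad \mathbb E(T_j-\zeta_j^\top\bar\chi_j)^2\le2\,\mathbb E\|J_j\|_F^2 .
$$
Conditionally on the fixed variables, $\zeta_j^\top\bar\chi_j$ is $N(0,\|\bar\chi_j\|^2)$. Since $\|\chi\|=1$ on $\mathcal E$, we get $d(T_j)\le C(\mathbb E\|J_j\|_F^2)^{1/2}+Ce^{-cn}$. Hence $\sum_jd(T_j)^2\le C$.

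It remains to compare $T_j$ with $\xi_j$. For $\eta\perp\hat\psi$, adding $\eta u_j^\top$ to $G$ and $(u_j^\top h)\eta$ to the noise leaves the solution unchanged. This is the invariance used in [6]. We may differentiate it by the implicit function theorem in the smooth version, and for almost every $(G,z)$ in the randomized version.

Let $P$ be the projection onto $\hat\psi^\perp$, and let $v_0=\operatorname{tr}(PV)$. On $\mathcal E$ we obtain $J_j=PJ_j$ and $J_jP=-(u_j^\top h)PVP/\|\hat\psi\|$. Therefore
$$
T_j=u_j^\top(s+v_0h)/\|\hat\psi\|,\qquad \|\xi-T\|\le C|\hat v-v_0|/\sqrt n .
$$
By (A.1), $\|V\|_{op}\le L$, so $|v_0-\operatorname{tr}V|\le L$. This settles the smooth version. In the randomized version, on $\mathcal E$,
$$
z^\top\chi-\operatorname{div}_z\chi=t(\hat v-v_0)/\|\hat\psi\| .
$$
By (C.1), $\mathbb E[1_{\mathcal E}(\hat v-v_0)^2]\le Cn/t^2$. Both claims follow. ∎

**Proof of Lemma A.3.** In the randomized version take $\mathsf v=z^\top\psi(r)/t$, which equals $\hat v$. Only the oscillation needs comment. It is at most $2t^{-1}\max_{|S|=k}\sum_{i\in S}|z_i|$. This maximum is a maximum of $2^k\binom nk$ centered Gaussian variables of variance $k$, so its mean is at most $C\sqrt{n\Delta}$.

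In the smooth version, let $\bar G$ be the Frobenius projection of $G$ onto $\{\|G\|_{op}\le C_0\sqrt n\}$, and let $A=\bar G\Sigma^{1/2}/\sqrt n$. Identify $\vartheta\in[0,L]^{n+p}$ with a pair of diagonal matrices $(D,E)$, and set
$$
\mathcal T(G,\vartheta)=\operatorname{tr}\big[D-DA(A^\top DA+Q+E)^{-1}A^\top D\big].
$$
By implicit differentiation, on $\mathcal E$ every fit has $\hat v=\mathcal T(G,\vartheta(\omega))$, where $\vartheta(\omega)=\big((\psi'(r_i))_i,(q_j(\sqrt n\hat\beta_j))_j\big)$. The map $\vartheta(\cdot)$ is a $C$-Lipschitz function of the state.

The inverse in $\mathcal T$ has operator norm at most $1/\tau$. Each first or second derivative of $\mathcal T$ in $(A,\vartheta)$ is a sum of boundedly many traces. In each trace every increment occurs once, and all other factors are bounded in operator norm. Bounding one increment in nuclear norm gives
$$
|\partial_\vartheta\mathcal T[\dot\vartheta]|\le C\|\dot\vartheta\|_1,\qquad |\partial_A\partial_\vartheta\mathcal T[\dot A,\dot\vartheta]|\le C\sqrt n\,\|\dot A\|_F\|\dot\vartheta\|_\infty.\tag{C.2}
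$$
By the second bound, $G\mapsto\mathcal T(G,\vartheta)-\mathcal T(G,\vartheta')$ is $C\|\vartheta-\vartheta'\|_\infty$-Lipschitz. Also $\mathcal T(G,0)=0$. Let $\bar{\mathcal T}(\vartheta)=\mathbb E\,\mathcal T(G,\vartheta)$. Gaussian concentration and Dudley's bound on the cube give
$$
\mathbb E\sup_\vartheta|\mathcal T(G,\vartheta)-\bar{\mathcal T}(\vartheta)|\le C\sqrt{n+p}.
$$
Take $\mathsf v(\omega)=\bar{\mathcal T}(\vartheta(\omega))$. The first bound in (C.2) gives $|\mathsf v|\le Cn$, $\operatorname{Lip}(\mathsf v)\le C\sqrt n$ and $\operatorname{osc}_k(\mathsf v)\le Ck$. ∎

## Appendix D. Corrupted covariates

**Proof of Theorem 2.6.** Again we may assume $k\le cn$.

*Search.* Deleting rows is a special case of corrupting responses. Indeed, replace each deleted response by its prediction from the remaining rows. Its residual and score are then zero, so the optimality condition is unchanged. Define
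$$
D_*=\max_{|I|\ge n-2k}\|Y^\circ(I)-Y^\circ([n])\|_{(k)} .
$$
For $\|z\|\le2\sqrt n$, the vector $Y^\circ(I)$ is a fixed $C$-Lipschitz function of the state of the corresponding corrupted fit. As in Lemma A.3, the expected $\operatorname{osc}_{2k}$ of this function is at most $C\sqrt\Delta$. By (A.3), $D_*\le C\sqrt k$ on $\mathcal E$. Theorem 2.5, with $2k$ in place of $k$, therefore gives $\mathbb E[1_{\mathcal E}D_*]\le C\sqrt\Delta$.

Let $I_0$ consist of $n-k$ untouched rows. Its search criterion is at most $2D_*$, so the same holds for the selected set $\hat I$. The set $\hat I\cap I_0$ is untouched, has at least $n-2k$ rows, and omits at most $k$ rows of $\hat I$. Passing through this set gives
$$
\|Y(\hat I)-Y^\circ([n])\|_{(k)}\le3D_*.\tag{D.1}
$$
Now write
$$
\Omega_{jj}^{1/2}\xi_j=a\,Y_{p+j}+b\,(Y_j-\sqrt n\beta_j),\qquad a=\frac{\sqrt n}{\|\hat\psi\|},\quad b=\frac{\hat v}{\sqrt n\,\|\hat\psi\|}.
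$$
On $\mathcal E$, the last two entries of (D.1) show that $\|\hat\psi\|\ge c_1\sqrt n$, that $|a|+|b|\le CK$, and that $|a-a^\circ|+|b-b^\circ|\le CKD_*/\sqrt n$. The uncorrupted vectors multiplying $a^\circ$ and $b^\circ$ have norm at most $C\sqrt n$. Hence $\|\xi-\xi^\circ\|_{(k)}\le CKD_*$.

By Jensen's inequality, the numbers $m_j=\mathbb E[1_{\mathcal E}|\xi_j-\xi_j^\circ|]$ satisfy $\|m\|_{(k)}\le CK\sqrt\Delta$. In particular, all but the $k$ largest are at most $CK\sqrt{\Delta/k}$. The claim follows from $d(\xi_j)\le d(\xi_j^\circ)+m_j+Ce^{-cn}$ and Proposition A.2.

*Filter.* On $\mathcal E$, the indicator of the untouched rows is feasible. Thus $\sum_i(1-a_i)\le k$, and at most $2k$ rows are removed. The retained rows, multiplied by $\Sigma^{-1/2}$, form a matrix of operator norm at most $C_0\sqrt{2n}$.

Let $S$ consist of the corrupted rows and the removed rows, so $|S|\le3k$. Both the filtered fit and the uncorrupted fit solve the problem on $S^c$ with a tilt of norm at most $C\sqrt{nk}$. Lemma A.1(1) gives (A.3), with the scores of removed rows set to zero. It follows that $\|\xi-\xi^\circ\|\le CK\sqrt k$ on $\mathcal E$. Jensen's inequality and Proposition A.2 finish the proof. ∎

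## Appendix E. Lower bounds

**Proof of Theorem 2.3.** This is the classical two-point argument (see [14]), with the shift spread over many coordinates. Let $m$ be the integer in the statement. Choose a set $J$ of $m$ indices that satisfy the hypothesis, and put $\beta=(2a/\sqrt n)1_J$. Then $\|\beta\|\le k/n$.

Given $x_i$, couple $y_i\sim N(x_i^\top\beta,1)$ maximally with $y_i'\sim N(0,1)$, independently over $i$. The two differ with probability at most
$$
\mathbb E|x_i^\top\beta|/\sqrt{2\pi}=\|\beta\|/\pi\le k/(2n).
$$
By the Chernoff bound, they differ in more than $k$ places with probability at most $e^{-k/6}$. The adversary outputs $y'$ whenever its budget permits, and $y$ otherwise.

The pair $(X,y')$ has the uncorrupted law with parameter zero. For $j\in J$, an interval of length at most $a/\sqrt n$ that contains zero cannot contain $\beta_j$. ∎

**Proof of Proposition 2.7.** The construction is a regression form of the sparse mixtures in [23, 24]. The hypothesis on $D$ implies $m\ge1$, and $m\le p$ if $c_2$ is small.

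Take $m$ disjoint blocks of $\lfloor p/m\rfloor$ coordinates. Draw $\beta$ by choosing one coordinate uniformly in each block and setting it to $\pm n^{-1/2}$ with a random sign. Put $\varpi=k/(4n)$. Let $P'_\beta$ be the law of $(x,y)$, where
$$
x=\zeta+(1-B/\varpi)\,y\beta
$$
and $y\sim N(0,1)$, $\zeta\sim N(0,I_p)$, $B\sim\mathrm{Bernoulli}(\varpi)$ are independent. Given $y$ and $B=0$, the vector $x$ is $N(y\beta,I)$. Under $P_\beta$, given $y$, it is $N(y\beta,I-\beta\beta^\top)$. For $c_2$ small it follows that
$$
\mathrm{TV}(P'_\beta,P_\beta)\le\varpi+Cm/n\le k/(2n).
$$

Condition on the chosen coordinate $j$ and its sign in one block, and let $\mathbb E_1$ denote expectation under the resulting mixture of $n$-samples. Let $\mathbb E_0$ refer to $P_0^{\otimes n}$. Given $y$, the design is a standard Gaussian matrix plus the matrix $M$ with rows $(1-B_i/\varpi)y_i\beta^\top$. Let $M'$ be a conditionally independent copy of $M$.

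The normalized Hermite polynomial with multi-index $\iota$ has mean $M^\iota/\sqrt{\iota!}$ under the shift $M$. Expanding $\hat b_j$ in this basis and applying Cauchy–Schwarz, as in [17], gives
$$
(\mathbb E_1\hat b_j-\mathbb E_0\hat b_j)^2\le\frac{a^2}{n}\sum_{\ell=1}^D\frac{\mathbb E\langle M,M'\rangle^\ell}{\ell!}.\tag{E.1}
$$
With $\Lambda=n\varpi^2$ we have $\langle M,M'\rangle=OW/\Lambda$, where
$$
O=n\,\beta^\top\beta',\qquad W=\sum_i(B_i-\varpi)(B_i'-\varpi)y_i^2
$$
are independent.

The variable $O-1$ is a sum of $m-1$ independent centered terms, each bounded by one and of variance at most $2m/p$. The summands of $W$ are independent and centered, and their absolute moments of order $\ell\ge2$ are at most $\varpi^22^\ell\ell!$. For $\ell\le D\le\Lambda$, Bernstein's inequality gives
$$
\|O\|_{L^\ell}\le C\big(m\sqrt{\ell/p}+\ell\big),\qquad \|W\|_{L^\ell}\le C\sqrt{\Lambda\ell}.
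$$
Using $\ell!\ge(\ell/e)^\ell$ and $p\ge n/\gamma$, the $\ell$-th term of the sum in (E.1) is at most
$$
\Big[C\Big(\frac m{\sqrt{\Lambda p}}+\sqrt{\frac D\Lambda}\Big)\Big]^\ell\le\big(C\sqrt{c_2}\big)^\ell .
$$
For $c_2$ small, the sum is at most $1/(4a^2)$. Thus $|\mathbb E_1\hat b_j-\mathbb E_0\hat b_j|\le1/(2\sqrt n)$.

Multiply $\beta_j-\mathbb E_1\hat b_j$ by the sign of $\beta_j$ and average over that sign. The term $\mathbb E_0\hat b_j$ cancels, and what remains is at least $1/(2\sqrt n)$. Averaging also over the chosen coordinate and over the blocks shows that
$$
\frac1m\sum_{j:\beta_j\ne0}\operatorname{sign}(\beta_j)\big(\beta_j-\mathbb E_{P'_\beta}\hat b_j\big)
$$
has prior mean at least $1/(2\sqrt n)$. Some $\beta$ therefore satisfies the claim, with $P'=P'_\beta$. ∎
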